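\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\tL}{\widetilde L}
\newcommand{\tLam}{\widetilde\Lambda}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{\Large\bf Separating crossing hazards from frailty\\ in factorial survival designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hazard curves may cross because a treatment effect changes over time or because frail patients die first. A two-arm trial cannot tell these explanations apart. We prove that a factorial design can. We assume that, given a multiplicative frailty, some of the factors do not interact on the scale of cumulative hazards. The frailty distribution is unknown and all effects may vary with time. If these factors form a layout larger than $2\times2$, then for almost all initial hazard ratios the model is identified without any condition on the frailty distribution. A bounded frailty moment of arbitrarily small positive order then suffices to estimate the individual cumulative hazards, up to scale and under right censoring, at the rate $n^{-1/2+o(1)}$. In the $2\times2$ layout there is a sharp threshold $\sigma>1$, given by an explicit equation in the initial hazard ratios. For almost all ratios, $M$ frailty moments do not identify the model if $M<\sigma$, and they lead to the minimax exponent $(M-\sigma)/(2M-1)$ if $M>\sigma$. Confidence sets and tests for proportional and for non-crossing individual hazards follow.
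\end{abstract}

\section{Introduction}\label{sec:intro}

Converging or crossing hazard curves are a familiar sight in clinical trials, and they admit two very different explanations. The effect of the treatment on a patient may change over time. Or it may stay as it is, while frail patients are removed faster from the inferior arm until the risk sets are no longer comparable \citep{vaupel,aalen88}. Only the first would be a reason to stop or to switch a therapy. With one survival time per patient and unrestricted hazards in each arm, the data cannot decide, since every distribution of a positive frailty fits them equally well. We refer to \citet{balan} and \citet{liu} for recent discussions of this confounding.

For factorial designs, \citet{djp} introduced the CASANOVA, which expresses main and interaction effects as contrasts of cumulative hazards and is built to detect crossing curves. \citet{dfr} developed an omnibus version. These procedures concern the population hazards, so a rejection leaves the question above unanswered. Frailty even creates an interaction in the population when there is none for any patient. The aim of the present paper is to use this last effect as a source of information. We impose the no-interaction hypothesis of the CASANOVA on the individual hazards and recover the unknown frailty distribution from the way in which the hypothesis fails in the population.

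The classical way to identify a frailty distribution is to assume proportional individual hazards and a finite mean \citep{elbers}. This excludes a changing hazard ratio from the outset. Moreover, some tail condition is indispensable \citep{hougaard,ridder90}, and estimation is slow. Already for Weibull mixtures, a moment of order $1+d$ leads to rates of the form $n^{-d/(2d+1)}$ \citep{ishwaran}; see \citet{horowitz99} for a nonparametric baseline and \citet{rw} for root-$n$ rates with certain parametric baselines. Without proportionality, identification has been obtained from an unbounded regressor \citep{mccall} or from time-varying covariates \citep{brinch}. The additive model of \citet{aalen80} with a multiplicative frailty was studied by \citet{msz} for clustered data and gamma frailties. Additive models with an unknown link function are treated by \citet{horowitz01} for continuous covariates, and the idea of finding a monotone transformation by removing the interactions from a factorial table goes back at least to \citet{kruskal}. Closest to our setting, \citet{akhmedov} shows for competing risks that one $2\times2$ table determines the parameter of an ordered Archimedean family. We are not aware of identification results or rates for single survival times and finitely many groups when both the frailty distribution and the time course of the effects are nonparametric.

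In this setting we obtain
\begin{enumerate}
\item[(a)] identification for every frailty distribution, including cure fractions and infinite means, in all layouts larger than $2\times2$ and for almost all initial hazard ratios;
\item[(b)] the rate $n^{-1/2+o(1)}$ in these layouts under a moment bound of any positive order, with crossing curves and without smoothness of the hazards;
\item[(c)] the sharp moment threshold and the minimax exponent for the $2\times2$ layout, again for almost all initial hazard ratios;
\item[(d)] tests for hypotheses about the individual hazards, among them proportionality and the absence of crossings.
\end{enumerate}

Section~\ref{sec:setup} introduces the model. Identification is treated in Section~\ref{sec:ident}, and estimation and testing in Section~\ref{sec:asy}. An example follows in Section~\ref{sec:example}, and limitations are discussed in Section~\ref{sec:outlook}. All proofs are given in the appendix.

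\section{The set-up}\label{sec:setup}

Patient $i=1,\ldots,n_j$ of group $j=1,\ldots,k$ carries an unobserved frailty $Z_{ji}$ and has a survival time $T_{ji}$ with
\[
P(T_{ji}>t\mid Z_{ji})=\exp\{-Z_{ji}\Lambda_j(t)\}\qquad(0\le t\le\tau).
\]
The frailties are copies of a random variable $Z\ge0$ with $P(Z>0)>0$ and Laplace transform $L(x)=E(e^{-xZ})$. The \emph{individual cumulative hazards} $\Lambda_j$ are continuous and non-decreasing with $\Lambda_j(0)=0$. The population cumulative hazards are
\begin{equation}\label{eq:A}
A_j(t)=-\log L\{\Lambda_j(t)\}.
\end{equation}
Patients are independent. We observe $X_{ji}=\min(T_{ji},C_{ji},\tau)$ and whether $X_{ji}=T_{ji}$, where the censoring time $C_{ji}\sim G_j$ is independent of $(T_{ji},Z_{ji})$. With $n=\sum_jn_j$, we suppose that $n_j/n\ge c_0$ and $P(C_{ji}\ge\tau)\ge c_0$ for a constant $c_0>0$. Otherwise the $G_j$ are arbitrary.

Let $\J\subset\{1,\ldots,k\}$ be a set of groups forming a completely crossed layout with $p\ge2$ factors, each having at least two levels. We split the index $j\in\J$ into $(j_1,\ldots,j_p)$. If $\bm H$ is the contrast matrix of all interactions, its kernel $\mathcal V$ consists of the additive tables $v_j=v^{(1)}_{j_1}+\ldots+v^{(p)}_{j_p}$. Our structural assumption is
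\begin{equation}\label{eq:add}
\bm H\{\Lambda_j(t)\}_{j\in\J}=\bm 0\qquad(0\le t\le\tau).
\end{equation}
The main effects may vary with time and change their sign. Groups outside $\J$ are not restricted by \eqref{eq:add}. For instance, $\J$ may be the control arm, cross-classified by two prognostic factors. The treatment effect may then be delayed and may interact with both factors.

For $v\in\mathcal V$, let $v_+=\max_{j\in\J}v_j$ and let $a(v)\ge b(v)$ be the two largest of the $p$ ranges $\max_lv^{(i)}_l-\min_lv^{(i)}_l$. Then
\begin{equation}\label{eq:sub}
v_+,\quad v_+-a(v),\quad v_+-b(v),\quad v_+-a(v)-b(v)
\end{equation}
are the entries of a $2\times2$ subtable of $v$. We write $\Lambda_+(t)$ and $b\{\Lambda(t)\}$ for these quantities applied to the table in \eqref{eq:add}.

A \emph{model} is a pair $(L,\Lambda)$ as above that satisfies \eqref{eq:add} and $\Lambda_+(\tau)>0$. A constant can always be moved from $Z$ to $\Lambda$. We therefore call two models \emph{equivalent} if $\tLam=\kappa\Lambda$ and $L(x)=\tL(\kappa x)$ for some $\kappa>0$ and all $x\ge0$. The parameter of interest is
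\[
\Theta=\Lambda/\Lambda_+(\tau),\qquad\text{with the norm}\quad\|\Theta\|=\max_{1\le j\le k}\sup_{t\le\tau}|\Theta_j(t)|.
\]
It determines all individual hazard ratios and all crossing times.

Let $\mathcal R$ be the set of all $r\in\mathcal V$ with positive entries, $r_+=1$ and $b(r)>0$. A statement holds for \emph{almost all} $r$ if it holds for $r=v/v_+$ and Lebesgue-almost all positive $v\in\mathcal V$. In the following, $B\ge1$, $\gamma\in(0,1]$ and $r\in\mathcal R$.

\begin{assumption}\label{ass:init}
$|\Lambda_j(t)-r_j\Lambda_+(t)|\le B\Lambda_+(t)^{1+\gamma}$ for all $j\in\J$ and $t\le\tau$.
\end{assumption}

Thus $r$ is the table of initial hazard ratios. The assumption holds for suitable $(r,B,\gamma)$ if the hazard rates in $\J$ are positive and H\"older continuous at $t=0$ and at least two factors have an effect at that time. It does not restrict the later course of the hazards.

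\section{Identification}\label{sec:ident}

If two models have the same population hazards, then $\tLam_j=\psi(\Lambda_j)$ with $\psi=\tL^{-1}\circ L$. So we have to decide whether a nonlinear $\psi$ can map a curve of additive tables into additive tables. Near $t=0$ the curve is close to the ray through $r$. On this ray the function $\psi(x)=x+\eta\Re(x^s)$ preserves additivity whenever the complex table $(r_j^s)_{j\in\J}$ is additive. This is always so for $s=0$ and $s=1$. Whether there are further such $s\in\C$ depends on the layout.

\subsection{A moment threshold}

For $r\in\mathcal R$, let $\sigma_r$ be the real solution of
\begin{equation}\label{eq:moran}
\{1-a(r)\}^{\sigma}+\{1-b(r)\}^{\sigma}+\{1-a(r)-b(r)\}^{\sigma}=1 .
\end{equation}
The left-hand side decreases strictly to zero and exceeds one at $\sigma=1$. Hence $\sigma_r$ is unique and $\sigma_r>1$. In the $2\times2$ layout, the three bases are the initial hazards of the three better cells relative to the worst one. Equations of this type are known from the dimension of self-similar sets \citep{moran}.

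\begin{theorem}\label{thm:moment}
\begin{enumerate}
\item[(i)] In any layout, let two models have the same $A_1,\ldots,A_k$ on $[0,\tau]$, and let one of them satisfy Assumption~\ref{ass:init}. If both frailties have a finite moment of some order $M>\sigma_r$, the models are equivalent.
\item[(ii)] Let $|\J|=4$. For almost all $r$ and every $M\in(0,\sigma_r)$, there are two models with finite $M$th frailty moments and the same $A_1,\ldots,A_k$ on $[0,\tau]$, but with $\Theta\ne\widetilde\Theta$. Both satisfy Assumption~\ref{ass:init} with this $r$ and some $B,\gamma$.
\end{enumerate}
\end{theorem}

\subsection{Larger layouts}

Let $|\J|>4$. We can then fix two levels of one factor and three different level combinations of the remaining factors. The entries of $r$ in this $2\times3$ subtable have the form $\rho_l$ and $\rho_l+\Delta$ $(l=0,1,2)$. Define the entire functions
\[
Q_l(s)=\int_0^\Delta\!\!\int_{\rho_0}^{\rho_l}(u+v)^{s-2}\dd v\dd u
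=\frac{(\rho_l+\Delta)^s-\rho_l^s-(\rho_0+\Delta)^s+\rho_0^s}{s(s-1)}\qquad(l=1,2).
\]
Let $\mathcal G$ be the set of all $r\in\mathcal R$ such that, for some integer $N\ge1$,
\begin{equation}\label{eq:coprime}
|Q_1(s)|+|Q_2(s)|\ge N^{-1}(1+|s|)^{-N}e^{-N|\Re s|}\qquad(s\in\C).
\end{equation}
This condition does not involve the frailty distribution.

\begin{theorem}\label{thm:large}
Let $|\J|>4$. Almost all $r$ belong to $\mathcal G$. If two models have the same $A_1,\ldots,A_k$ on $[0,\tau]$ and one of them satisfies Assumption~\ref{ass:init} with $r\in\mathcal G$, they are equivalent.
\end{theorem}

Some exceptional set is unavoidable, because a $2\times3$ layout with two identical columns reduces to the situation of Theorem~\ref{thm:moment}(ii).

\section{Asymptotic results}\label{sec:asy}

\subsection{A minimum distance estimator}

For uniform statements we need two further conditions. Let $M>0$.

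\begin{assumption}\label{ass:frailty}
$E(Z^M)\le B$, $P(Z\ge1/B)\ge1/B$ and $\max_j\Lambda_j(\tau)\le B$.
\end{assumption}

\begin{assumption}\label{ass:cross}
$\Lambda_+(\tau)\ge1/B$ and $\Lambda_j(\tau)\le\Lambda_+(\tau)$ for $j=1,\ldots,k$. For every $h>0$, the set $\{\Lambda_+(t):t\le\tau,\ b\{\Lambda(t)\}\le h\}$ is covered by at most $B$ closed intervals of length at most $Bh^\gamma$.
\end{assumption}

The first part of Assumption~\ref{ass:cross} avoids extrapolation for the groups outside $\J$. The second part admits finitely many crossings of survival curves. It holds for suitable $B$ and $\gamma$ if $\Lambda$ is Lipschitz continuous and $b\{\Lambda(t)\}$ has finitely many zeros, near each of which it is bounded below by a multiple of some power of the distance to the zero.

Let $\mathcal M$ be the class of models satisfying Assumption~\ref{ass:frailty}, and let $\mathcal P_r\subset\mathcal M$ be the class satisfying all three assumptions. We compare the Nelson--Aalen estimators $\widehat A_j$ with the cumulative hazards \eqref{eq:A} of a candidate model by the distance
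\[
d(A,\widetilde A)=\max_{1\le j\le k}\sup_{t\le\tau}\bigl|A_j(t)^{1/2}-\widetilde A_j(t)^{1/2}\bigr|.
\]
With $\eps_n=n^{-1/2}\log n$, define the confidence set
\[
\mathcal C_n=\{(\tL,\tLam)\in\mathcal M:\ d(\widehat A,\widetilde A)\le\eps_n\}.
\]
Let $\widehat\Theta_n$ be the parameter of a model that minimizes $d(\widehat A,\widetilde A)$ over $\mathcal M$ up to $1/n$. A measurable choice is obtained by searching a countable $d$-dense subset. Neither construction uses $r$ or $\gamma$.

\begin{theorem}\label{thm:upper}
The set $\mathcal C_n$ contains the true model with probability tending to one, uniformly over $\mathcal M$. Suppose further that one of the following holds:
\begin{enumerate}
\item[(a)] $|\J|>4$, $r\in\mathcal G$, $M>0$ is arbitrary, and $\beta=1/2$;
\item[(b)] the layout and $r\in\mathcal R$ are arbitrary, $M>\sigma_r$, and $\beta=(M-\sigma_r)/(2M-1)$.
\end{enumerate}
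Then for every $\theta>0$, with probability tending to one uniformly over $\mathcal P_r$,
\[
\|\widehat\Theta_n-\Theta\|\le\sup_{(\tL,\tLam)\in\mathcal C_n}\|\widetilde\Theta-\Theta\|\le n^{-\beta+\theta}.
\]
\end{theorem}

In case (a), the individual hazards are thus estimated with the same exponent as the population hazards. The positive stable frailties, which cannot be identified from proportional hazards \citep{hougaard}, are included. If all moments are finite, as for gamma or log-normal frailties, case (b) gives exponents arbitrarily close to $1/2$ in every layout and for every $r\in\mathcal R$.

\subsection{Lower bounds}

Both exponents are optimal.

\begin{theorem}\label{thm:lower}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] the layout, $r\in\mathcal R$ and $M>0$ are arbitrary, and $\beta=1/2$;
\item[(b)] $|\J|=4$, $r$ lies outside a fixed null set, $M>\sigma_r$, $\gamma\le M-1$, and $\beta=(M-\sigma_r)/(2M-1)$.
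\end{enumerate}
If $B$ exceeds a constant depending only on $r$ and $M$, then for every $\theta>0$ and all censoring distributions
\[
\liminf_{n\to\infty}\ \inf_{\widehat\Theta}\ \sup_{\mathcal P_r}P\bigl(\|\widehat\Theta-\Theta\|\ge n^{-\beta-\theta}\bigr)>0,
\]
where the infimum is taken over all estimators.
\end{theorem}

The proof of (b) compares constant individual hazards with hazards whose ratios oscillate in $\log t$. The slower rate therefore reflects the difficulty of telling proportional from non-proportional individual hazards. Formally setting $\sigma_r=1$ and $M=1+d$ gives the exponent of \citet{ishwaran}.

\subsection{Tests for the individual hazards}

Let $\mathcal H_0$ be any set of values of $\Theta$. Examples are proportional individual hazards, the absence of a hazard crossing between two groups (that is, $\Theta_j-\Theta_{j'}$ is monotone), and factorial contrasts that involve groups outside $\J$. Put
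\[
S_n=\inf\{d(\widehat A,\widetilde A):(\tL,\tLam)\in\mathcal M,\ \widetilde\Theta\in\mathcal H_0\},\qquad\phi_n=I\{S_n>\eps_n/2\}.
\]

\begin{corollary}\label{cor:test}
We have $E(\phi_n)\to0$ uniformly over the models in $\mathcal M$ with $\Theta\in\mathcal H_0$. In either case of Theorem~\ref{thm:upper} and for every $\theta>0$, we have $E(\phi_n)\to1$ uniformly over the models in $\mathcal P_r$ whose $\Theta$ has distance more than $n^{-\beta+\theta}$ from $\mathcal H_0$.
\end{corollary}

\section{Illustrative example}\label{sec:example}

Consider a $2\times2$ trial with the constant individual hazards $1,2,2,3$, and let half of the patients be cured, so that $P(Z=0)=P(Z=1)=1/2$. The individual hazards are both additive and proportional. A cell with individual hazard $h$ has the population hazard $h/(1+e^{ht})$. Any two different curves of this form cross. Since $-\log L$ is strictly concave, we also have $A_{11}-A_{12}-A_{21}+A_{22}<0$ for all $t>0$. The population thus shows crossing hazards and an interaction, both caused by selection alone.

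Here $r=(1,2,2,3)/3$, and \eqref{eq:moran} reads $1+2\cdot2^\sigma=3^\sigma$, so $\sigma_r=2$. An analyst who is willing to bound the third frailty moment obtains the exponent $1/5$ from Theorem~\ref{thm:upper}(b), and one who bounds the fifth obtains $1/3$. For the hazards $1,1+h,1+h,1+2h$, the threshold tends to infinity as $h\to0$ and to one as $h\to\infty$. Weak effects therefore require more moments. After adding a third level to one factor, Theorem~\ref{thm:upper}(a) gives the exponent $1/2$ for almost all initial hazards, whichever moment is bounded.

\section{Outlook}\label{sec:outlook}

The results rest on \eqref{eq:add} and on a time-constant multiplicative frailty with the same distribution in all groups. Equality of the distributions is natural for randomized factors and is a substantive assumption for prognostic ones. We have determined the minimax exponents, but not the factors $n^{o(1)}$. In particular, we do not know whether the exact rate $n^{-1/2}$ is attainable. The constants in Theorem~\ref{thm:upper}(a) depend on $r$ through \eqref{eq:coprime} and may be large.

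Two steps remain before routine use. The minimization over $L$ is not a convex problem, and we have studied neither algorithms nor small-sample behavior. Moreover, the tests of Corollary~\ref{cor:test} are conservative. A resampling calibration with asymptotically exact level, as \citet{djp} provide for the population hazards, would require a limit distribution.

\appendix

\section{Preliminaries}\label{app:prelim}

Positive constants $c,C$ may change from line to line. We write $U(x,\varrho)$ for the open complex disc with center $x$ and radius $\varrho$. We use the following standard form of the inverse function theorem. If $F$ is holomorphic on $U(x,\varrho)$ with $F'(x)\ne0$ and $|F'-F'(x)|\le|F'(x)|/2$, then $F$ has a holomorphic inverse on $U\{F(x),\varrho|F'(x)|/2\}$ with values in $U(x,\varrho)$.

\begin{lemma}\label{lem:NA}
Uniformly over $\mathcal M$, $P\{d(\widehat A,A)>\eps_n/2\}\le C/\log n$.
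\end{lemma}

\begin{proof}
Markov's inequality gives $L(B)\ge c$, so $A_j(\tau)\le C$. Let $N_j$ and $Y_j$ be the counting and at-risk processes. For small $c_1>0$ we have $P\{Y_j(\tau)<c_1n\}\le C/n$. Outside this event, $\widehat A_j-A_j$ agrees on $[0,\tau]$ with
\[
W(t)=\int_0^tI\{Y_j\ge c_1n\}Y_j^{-1}(\mathrm dN_j-Y_j\dd A_j).
\]
This is a martingale with $E\{W(t)^2\}\le A_j(t)/(c_1n)$ \citep[Section IV.1]{abgk}. Put $t_i=\sup\{t\le\tau:A_j(t)\le4^i\eps_n^2\}$ for $i\ge0$. By Doob's inequality,
\[
P\Bigl\{\sup_{t\le t_i}|W(t)|>2^i\eps_n^2/4\Bigr\}\le\frac C{n\eps_n^2}=\frac{C}{\log^2n},
\]
and $t_i=\tau$ for some $i\le C\log n$. Outside the union of these $O(\log n)$ events, $|W|\le\eps_n^2/4$ on $[0,t_0]$ and $|W|\le\eps_nA_j^{1/2}/2$ on $(t_0,\tau]$. Each bound implies $|\widehat A_j^{1/2}-A_j^{1/2}|\le\eps_n/2$.
\end{proof}

The remaining arguments for the positive results are deterministic. We consider two models with $d(A,\widetilde A)\le\eps$, where $\eps>0$ is sufficiently small, in one of two settings.
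\begin{enumerate}
\item[(R)] \emph{Rates.} Here $(L,\Lambda)\in\mathcal P_r$ and $(\tL,\tLam)\in\mathcal M$. Constants do not depend on the two models.
\item[(I)] \emph{Identification.} The models are fixed, $A=\widetilde A$, and $(L,\Lambda)$ satisfies Assumption~\ref{ass:init}. Constants may depend on the models. We enlarge $B$ so that $\Lambda_+(\tau)\ge1/B$ and all $\Lambda_j(\tau),\tLam_j(\tau)\le B$.
\end{enumerate}
Constants never depend on $\eps$. In both settings each frailty lies in $[c,C]$ with probability at least $c$. Hence
\begin{equation}\label{eq:slope}
L,\ \tL,\ |L'|,\ |\tL'|\ \ge c\qquad\text{on }(0,2B+2].
\end{equation}
Let $x_+=\Lambda_+(\tau)$. We have $|L(\Lambda_j)-\tL(\tLam_j)|\le|A_j-\widetilde A_j|\le\eps(2A_j^{1/2}+\eps)$. In particular, $L(x_+)\ge\tL(B)-C\eps>\tL(B+1)$. Therefore
\[
\psi=\tL^{-1}\circ L:[0,x_+]\to[0,B+1]
\]
is well defined. It is continuous and strictly increasing, it is real-analytic on $(0,x_+]$, and $\psi(0)=0$. Put $e(x)=\eps[\{-\log L(x)\}^{1/2}+\eps]$, which is increasing and at most $C\eps$. By \eqref{eq:slope},
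\begin{equation}\label{eq:close}
|\tLam_j(t)-\psi\{\Lambda_j(t)\}|\le Ce\{\Lambda_j(t)\}\qquad\text{whenever }\Lambda_j(t)\le x_+.
\end{equation}

For each $x\in(0,x_+]$ choose a time $t$ with $\Lambda_+(t)=x$. Write $v(x)=\{\Lambda_j(t)\}_{j\in\J}$, $a_x=a\{v(x)\}$ and $b_x=b\{v(x)\}$. Since $\tLam$ satisfies \eqref{eq:add}, every $w\in\{-1,0,1\}^{\J}$ orthogonal to $\mathcal V$ obeys
\begin{equation}\label{eq:contrast}
\Bigl|\sum_{j\in\J}w_j\psi\{v_j(x)\}\Bigr|\le Ce(x).
\end{equation}
For the subtable \eqref{eq:sub} this becomes
\begin{equation}\label{eq:four}
|\psi(x)-\psi(x-a_x)-\psi(x-b_x)+\psi(x-a_x-b_x)|\le Ce(x).
\end{equation}
The left-hand side does not change when an affine function is subtracted from $\psi$.

Fix $\sigma>\sigma_r$. By Assumption~\ref{ass:init} there are constants $q\in(0,\min_jr_j)$, $\pi\in(0,1)$ and $x_0\in(0,1/(2B)]$ such that, for $0<x\le2x_0$,
\begin{equation}\label{eq:geom}
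v_j(x)\ge qx,\qquad b_x\ge qx,\qquad(x-a_x)^\sigma+(x-b_x)^\sigma+(x-a_x-b_x)^\sigma\le\pi x^\sigma.
\end{equation}
The next two lemmas carry an affine approximation of $\psi$ from a small scale to the whole range.

\begin{lemma}\label{lem:prop}
Let $f=\psi-\ell$ with $\ell$ affine, and let $0<\delta\le x_0$. Then
\[
\sup_{[\delta,x_0]}|f|\le C\delta^{-\sigma}\sup_{[q\delta,\delta]}|f|+C\sup_{\delta\le x\le x_0}x^{-\sigma}e(x).
\]
\end{lemma}

\begin{proof}
Let $K<\infty$ be the maximum of $x^{-\sigma}|f(x)|$ on $[q\delta,x_0]$. For $x\in[\delta,x_0]$, \eqref{eq:four} and \eqref{eq:geom} give $x^{-\sigma}|f(x)|\le\pi K+Cx^{-\sigma}e(x)$. Hence
\[
K\le(q\delta)^{-\sigma}\sup_{[q\delta,\delta]}|f|+\pi K+C\sup_{\delta\le x\le x_0}x^{-\sigma}e(x).
\]
Solve for $K$ and use $x_0\le1$.
\end{proof}

\begin{lemma}\label{lem:cross}
In setting (R), suppose that $|\psi(x)-\kappa x|\le u$ on $[0,x_0]$, where $\kappa\in\R$ and $\eps\le u\le1$. For every $\theta\in(0,1)$ we then have $\|\widetilde\Theta-\Theta\|\le Cu^{1-\theta}$, provided that $u$ is below a positive constant. Both constants depend on $\theta$.
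\end{lemma}

\begin{proof}
From $cx\le1-L(x)=1-\tL\{\psi(x)\}\le C\psi(x)^{\min(M,1)}$ we get $\psi(x_0)\ge c$. Thus $c\le\kappa\le C$ for small $u$. Every Laplace transform satisfies $|L^{(i)}(z)|\le C(\Re z)^{-i}$ for $i=1,2$ and $\Re z>0$. By \eqref{eq:slope} and the inverse function theorem, there is a constant $\varrho\in(0,x_0)$ such that, for every $x\in[x_0,x_+]$, the function $f(z)=\psi(z)-\kappa z$ extends holomorphically to $U(x,\varrho)$ with $|f|\le C$.

Let $F(x)=\eps+\sup\{|f(y)|:0\le y\le\min(x,x_+)\}$. We apply the two-constants theorem \citep[Section 4.3]{ransford} to $U(x,\varrho)$ slit along $[x-\varrho,x]$. It gives $|f(z)|\le F(x)^{\omega(z)}C^{1-\omega(z)}$, where $\omega$ is the harmonic measure of the slit. As $\omega(z)\to1$ for $z\to x$, there is a constant $h_1>0$ with
\begin{equation}\label{eq:jump}
F(x+h_1)\le CF(x)^{1-\theta/B}\qquad(x_0\le x\le x_+).
\end{equation}

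Choose $h>0$ with $h+Bh^\gamma\le h_1$, and take the covering intervals of Assumption~\ref{ass:cross} for this $h$. We move from $x_0$ to $x_+$ in steps. Suppose that $(x,x+h]$ meets no covering interval. Then $b_y>h$ for all $y\le x_+$ in it, so $y-a_y$, $y-b_y$ and $y-a_y-b_y$ lie in $[0,x]$. Hence \eqref{eq:four} yields $F(x+h)\le CF(x)$. Otherwise we use \eqref{eq:jump}, which carries us past the covering interval that was met. There are at most $B/h+1$ steps of the first kind and at most $B$ of the second. Since $(1-\theta/B)^B\ge1-\theta$, we obtain $F(x_+)\le Cu^{1-\theta}$.

By \eqref{eq:close}, $\|\tLam-\kappa\Lambda\|\le Cu^{1-\theta}$. The same bound holds for $|\tLam_+(\tau)-\kappa x_+|$, and $\kappa x_+\ge c$. Division gives the claim.
\end{proof}

\section{Proofs of Theorems \ref{thm:moment}(i), \ref{thm:large} and \ref{thm:upper}}

It remains to show that $\psi$ is almost linear on a small scale. This follows either from moments or from \eqref{eq:coprime}.

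\subsection{Small scales under a moment condition}

\begin{lemma}\label{lem:taylor}
In setting (R) or (I), let both frailties have $M$th moment at most $B$, where $M>1$. Put $\delta=\eps^{2/(2M-1)}$. Then $|\psi(x)-\kappa x|\le C\delta^M$ on $[0,\delta]$ for some $\kappa$. Moreover, $x^{-\sigma}e(x)\le C\delta^{M-\sigma}$ on $[\delta,x_0]$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $e(x)\le C\eps(x^{1/2}+\eps)$. Since $\delta\ge\eps^2$ and $\eps\delta^{1/2}=\delta^M$, we obtain the second claim and $e\le C\delta^M$ on $[0,\delta]$.

Let $m_0=\lceil M\rceil-1$. The Taylor polynomial of $e^{-y}$ of degree $m_0$ has error at most $2y^M$ for $y\ge0$. So $L$ and $\tL$ agree up to $O(x^M)$ with polynomials having bounded coefficients. As $|\tL'(0+)|\ge c$, formal inversion gives a polynomial $\widetilde g$ with bounded coefficients and $\widetilde g\{1-\tL(y)\}=y+O(y^M)$. Insert $y=\psi(x)\le Cx$ and expand $\tL(y)=L(x)$. This gives a polynomial $g$ of degree at most $m_0$ with $g(0)=0$ and $|\psi(x)-g(x)|\le Cx^M$ on $[0,x_0]$. Put $\kappa=g'(0)$. If $m_0=1$, we are done.

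Let $m_0\ge2$ and $x\le\delta$. By the mean value theorem, the second difference in \eqref{eq:four}, formed with $g$ in place of $\psi$, equals $a_xb_xg''(\xi)$ for some $\xi\in[qx,x]$. Thus $x^2|g''(\xi)|\le C\delta^M$. Taking $x=(q/2)^i\delta$ for $i=0,\ldots,m_0-2$ gives $m_0-1$ points of $[0,\delta]$ with mutual distances at least $c\delta$, at which $|g''|\le C\delta^{M-2}$. The degree of $g''$ is at most $m_0-2$, so Lagrange interpolation extends this bound to $[0,\delta]$. Two integrations finish the proof.
\end{proof}

\subsection{Almost all initial ratios belong to $\mathcal G$}

\begin{lemma}\label{lem:generic}
If $|\J|>4$, then \eqref{eq:coprime} holds for almost all $r$.
\end{lemma}

\begin{proof}
Multiplying the table by $t>0$ multiplies $Q_l(s)$ by $t^s$, so we may ignore the normalization $r_+=1$. The functionals $\Delta,\rho_0,\rho_1,\rho_2$ are linearly independent on $\mathcal V$, because an additive table can take arbitrary values on three different level combinations. The set defined by \eqref{eq:coprime} is a countable union of relatively closed sets. By Fubini's theorem it suffices to fix $\Delta,\rho_0,\rho_1$ such that $\rho_0,\rho_1,\rho_0+\Delta,\rho_1+\Delta$ are positive and distinct, and to treat almost all $\rho_2$ in a compact interval $K\subset(\max\{0,-\Delta\},\infty)$. Write $P_l(s)=s(s-1)Q_l(s)$.

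\emph{Step 1: $P_1$ is small only near its zeros.} There is an $S$ such that, for $|\Re s|\ge S$, the term of $P_1$ with the largest or the smallest base dominates. There $|P_1(s)|\ge e^{-C|\Re s|}/2$. It remains to consider the strip $|\Re s|\le S$, which contains the zero set $\mathcal N$ of $P_1$.

For every sequence $s_i$ in the strip, a subsequence of $P_1(s_i+\cdot)$ converges locally uniformly to an exponential sum with the same four bases and non-zero coefficients. By Vandermonde's determinant, its zeros have multiplicity at most three. Hurwitz's theorem therefore shows that the number of points of $\mathcal N$ in a horizontal band of height one is bounded. It also gives
\begin{equation}\label{eq:dist}
|P_1(s)|\ge c\min\{1,\operatorname{dist}(s,\mathcal N)\}^3\qquad(|\Re s|\le S).
\end{equation}
Indeed, along such a subsequence $P_1(s_i+z)$ is the product of at most three factors $z-z_{il}$, with $s_i+z_{il}\in\mathcal N$, and a function whose value at $z=0$ has a non-zero limit. So the ratio of the two sides of \eqref{eq:dist} cannot tend to zero along any sequence.

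\emph{Step 2: $P_2$ is not too small on $\mathcal N$.} Fix $\zeta\in\mathcal N$ with $|\zeta|\ge2$ and regard $\varphi=P_2(\zeta)$ as a function of $\rho_2\in K$. With $u_1=(\rho_2+\Delta)^{\zeta-1}$ and $u_2=\rho_2^{\zeta-1}$,
\[
\varphi'=\zeta(u_1-u_2),\qquad\varphi''=\zeta(\zeta-1)\Bigl(\frac{u_1}{\rho_2+\Delta}-\frac{u_2}{\rho_2}\Bigr).
\]
Since $|u_1|\ge c$ and $\Delta\ne0$, we have $|\varphi'|+|\varphi''|\ge c$. Also $|\varphi''|+|\varphi'''|\le C|\zeta|^3$. Hence $K$ splits into at most $C|\zeta|^3$ intervals, on each of which the first or the second derivative of $\Re\varphi$ or of $\Im\varphi$ has modulus at least $c$. On each of them, the set $\{|\varphi|\le h\}$ has measure at most $Ch^{1/2}$ for $h\le1$. Taking $h=|\zeta|^{-10}$ gives total measure at most $C|\zeta|^{-2}$, which is summable over $\mathcal N$ by Step 1. By the Borel--Cantelli lemma, for almost all $\rho_2$ we have $|P_2(\zeta)|>|\zeta|^{-10}$ for all but finitely many $\zeta\in\mathcal N$.

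Fix such a $\rho_2$ and let $s$ lie in the strip with $|s|$ large. If $\operatorname{dist}(s,\mathcal N)\ge|s|^{-11}$, then $|P_1(s)|\ge c|s|^{-33}$ by \eqref{eq:dist}. Otherwise $|P_2(s)|\ge|s|^{-10}/2$, because $P_2'$ is bounded in the strip.

\emph{Step 3: no common zeros.} For the remaining compact part of the strip it suffices that $Q_1$ and $Q_2$ have no common zero. The integral representation shows that every zero $\zeta$ of $Q_1$ is non-real. Then $\partial Q_2(\zeta)/\partial\rho_2=(u_1-u_2)/(\zeta-1)$ does not vanish identically. So the real-analytic function $\rho_2\mapsto Q_2(\zeta)$ has at most countably many zeros. Discarding these for the countably many $\zeta$ completes the proof.
\end{proof}

\subsection{Small scales for $r\in\mathcal G$}

We use the following result of \citet{hormander}, combined with the Paley--Wiener--Schwartz theorem. Let $\mu_1,\mu_2$ be compactly supported distributions on $\R$ whose transforms $Q_l(s)=\int e^{-s\xi}\mu_l(\mathrm d\xi)$ satisfy \eqref{eq:coprime}. Then there are compactly supported distributions $\nu_1,\nu_2$ such that $\nu_1*\mu_1+\nu_2*\mu_2$ is the Dirac measure at zero. Inverting two convolutions jointly in this way is the basis of multichannel deconvolution \citep{by,cw}. For a function $g$ put
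\[
\mathcal T_lg(y)=g\{(\rho_l+\Delta)y\}-g(\rho_ly)-g\{(\rho_0+\Delta)y\}+g(\rho_0y)\qquad(l=1,2).
\]

\begin{lemma}\label{lem:invert}
Let $r\in\mathcal G$. There are constants $R>1$, $N_0$ and $C$ such that, for all $x>0$ and all $g$ that are smooth in a neighborhood of $[qx/R,Rx]$,
\[
x^2|g''(x)|\le C\max_{l=1,2}\ \max_{0\le i\le N_0}\ \sup_{x/R\le y\le Rx}y^i|(\mathcal T_lg)^{(i)}(y)|.
\]
\end{lemma}

\begin{proof}
Extend $g$ smoothly to $(0,\infty)$ and put $G(\xi)=e^{2\xi}g''(e^\xi)$. Then
\[
\mathcal T_lg(e^\xi)=\int_0^\Delta\!\!\int_{\rho_0}^{\rho_l}(u+v)^{-2}G\{\xi+\log(u+v)\}\dd v\dd u=(\mu_l*G)(\xi),
\]
where $\mu_l$ is a compactly supported signed measure with transform $Q_l$. Hence $G=\sum_l\nu_l*(\mathcal T_lg\circ\exp)$. The $\nu_l$ have finite order and support in $(-\log R,\log R)$ for some $R$. Evaluate at $\xi=\log x$.
\end{proof}

To control the derivatives in Lemma~\ref{lem:invert}, we need a holomorphic extension of $\psi$ at small arguments that does not rely on a finite mean. Let $\lambda=\log(1/\eps)$. Put $D=2/\min(M,1)$ in setting (R) and $D=2$ in setting (I), and define the interval
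\[
\mathcal I=\{x\in[\eps^D,x_0]:\psi(x)\ge\eps\}.
\]

\begin{lemma}\label{lem:regular}
For $x\le x_0$ we have $\psi(2x)\le C\{\psi(x)+\eps\}$. For $x\in\mathcal I$ we have $x\psi'(x)\le C\lambda\psi(x)$, and $\psi$ extends holomorphically to $U(x,cx/\lambda^2)$ with $|\psi|\le C$.
\end{lemma}

\begin{proof}
By \eqref{eq:four} and \eqref{eq:geom}, $\psi(x)\le2\psi\{(1-q)x\}+C\eps$ for $x\le2x_0$. A bounded number of iterations proves the first claim.

Let $\eps^D/2\le x\le2B+2$ and $K=(D+1)\lambda$. Splitting the expectation at $xZ=K$ and using \eqref{eq:slope},
\[
xL''(x)=E(xZ^2e^{-xZ})\le K|L'(x)|+x^{-1}K^2e^{-K}\le C\lambda|L'(x)|.
\]
So $|L'|$ changes by at most a factor two over real intervals of relative length $c/\lambda$. Since $|L''(z)|\le L''(\Re z)$, it follows for small $c$ that
\begin{equation}\label{eq:conformal}
|L'(z)-L'(x)|\le|L'(x)|/2\qquad\text{for }z\in U(x,cx/\lambda),\quad\eps^D\le x\le B+1.
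\end{equation}
The same holds for $\tL$.

Now let $x\in\mathcal I$ and $y=\psi(x)\in[\eps,B+1]$. We have $\psi'=|L'|/|\tL'\circ\psi|$, and the denominator is decreasing. Thus \eqref{eq:conformal} gives $\psi'\ge\psi'(x)/2$ on $[x,x+cx/\lambda)$. Therefore $cx\psi'(x)/\lambda\le\psi(2x)\le Cy$, which is the second claim.

Finally, $\tL^{-1}$ is holomorphic and bounded on $U\{L(x),cy|\tL'(y)|/\lambda\}$ by the inverse function theorem. For $z\in U(x,cx/\lambda)$,
\[
|L(z)-L(x)|\le2\psi'(x)|\tL'(y)||z-x|\le C\lambda y|\tL'(y)||z-x|/x.
\]
Hence $\tL^{-1}\circ L$ is defined on $U(x,cx/\lambda^2)$ for small $c$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $r\in\mathcal G$, $\theta\in(0,1)$ and $\delta=\eps^\theta$. There is an affine function $\ell$ with $|\psi-\ell|\le\lambda^C\eps$ on $[q\delta,\delta]$. In setting (R) one can take $\ell(x)=\kappa x$, and the bound holds on $[0,\delta]$. Here $C$ depends on $\theta$.
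\end{lemma}

\begin{proof}
Put $m(x)=x^2|\psi''(x)|$. By Lemma~\ref{lem:regular} and Cauchy's estimate, $m\le C\lambda^4$ on $\mathcal I$.

\emph{Step 1: a self-improving inequality.} Write $\mathcal T_l\psi(y)=\sum_jw_j\psi(r_jy)$, where $w$ is orthogonal to $\mathcal V$. For $y\le x_0$, the differences $d_j=v_j(y)-r_jy$ satisfy $|d_j|\le By^{1+\gamma}$ and $\sum_jw_jd_j=0$. By the mean value theorem there are $\xi_j\in[qy,y]$ with
\[
\sum_jw_j\psi\{v_j(y)\}-\mathcal T_l\psi(y)=\sum_jw_jd_j\{\psi'(\xi_j)-\psi'(y)\}.
\]
Together with \eqref{eq:contrast}, this yields
\begin{equation}\label{eq:residual}
|\mathcal T_l\psi(y)|\le C\eps+Cy^\gamma\sup_{[qy,y]}m.
\end{equation}

Let $R_1=2R/q$, and suppose that $[x/R_1,R_1x]\subset\mathcal I$ and $x/R\le y\le Rx$. By Lemma~\ref{lem:regular}, $F=\mathcal T_l\psi$ is holomorphic and bounded by $C$ on $U(y,2\varrho)$, where $\varrho=cy/\lambda^2$. Its Taylor polynomial of degree $\lceil2\lambda\rceil$ at $y$ differs from $F$ by at most $C\eps$ on $[y-\varrho,y+\varrho]$. Markov's inequality for the derivatives of this polynomial gives
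\[
|F^{(i)}(y)|\le(C\lambda^2/\varrho)^i\Bigl(\sup_{[y-\varrho,y+\varrho]}|F|+C\eps\Bigr)\qquad(i\le N_0).
\]
We insert \eqref{eq:residual} and apply Lemma~\ref{lem:invert} to obtain
\begin{equation}\label{eq:self}
m(x)\le\lambda^C\Bigl(\eps+x^\gamma\sup_{[x/R_1,R_1x]}m\Bigr).
\end{equation}

Let $J=\lceil1/(\gamma\theta)\rceil$ and $R_2=R_1^J$. If $x\le\delta$ and $x/R_2\in\mathcal I$, then $[x/R_2,R_2x]\subset\mathcal I$ for small $\eps$. We can therefore iterate \eqref{eq:self} $J$ times and use $m\le C\lambda^4$ at the end. As $\delta^{\gamma J}\le\eps$,
\begin{equation}\label{eq:curv}
m(x)\le\lambda^C\eps\qquad\text{whenever }x\le\delta\text{ and }x/R_2\in\mathcal I.
\end{equation}

\emph{Step 2: integration.} If $\psi(q\delta/R_2)<\eps$, the first claim of Lemma~\ref{lem:regular} gives $\psi\le C\eps$ on $[0,\delta]$, and we take $\ell=0$. Otherwise \eqref{eq:curv} holds on $[q\delta,\delta]$, and the tangent of $\psi$ at $\delta$ proves the first assertion.

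It remains to treat setting (R) in the second case. There $\psi(x)\le C\{1-L(x)\}\le Cx^{\min(M,1)}$, so $\psi(\eps^D)<\eps$. Hence there is an $x_1\in[R_2\eps^D,\delta]$ with $\psi(x_1/R_2)=\eps$, and \eqref{eq:curv} holds on $[x_1,\delta]$. With $\kappa=\psi'(\delta)$, integration gives
\[
|\psi'(x)-\kappa|\le\lambda^C\eps/x\qquad(x_1\le x\le\delta).
\]
Lemma~\ref{lem:regular} yields $\psi(x_1)\le C\eps$ and $x_1\psi'(x_1)\le C\lambda\eps$, so that $\kappa x_1\le\lambda^C\eps$. This proves the bound on $[0,x_1]$. A second integration, with $\log(\delta/x_1)\le D\lambda$, proves it on $[x_1,\delta]$.
\end{proof}

\subsection{Completion of the proofs}

If $M>\sigma_r$, choose $\sigma\in(\sigma_r,M)$ and combine Lemmas~\ref{lem:taylor} and~\ref{lem:prop}. If $r\in\mathcal G$, choose $\theta<1/\sigma$ and combine Lemmas~\ref{lem:small} and~\ref{lem:prop}. In both cases we find an affine function $\ell$ with $|\psi-\ell|\le u$ on $[\delta,x_0]$, where
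\begin{equation}\label{eq:u}
u=C\eps^{2(M-\sigma)/(2M-1)}\qquad\text{or}\qquad u=\lambda^C\eps^{1-\sigma\theta},
\end{equation}
respectively. In setting (R), $\ell(x)=\kappa x$ and the bound holds on $[0,x_0]$.

\begin{proof}[Proof of Theorems \ref{thm:moment}(i) and \ref{thm:large}]
The statement on $\mathcal G$ is Lemma~\ref{lem:generic}. In setting (I) we may let $\eps\to0$ in \eqref{eq:u}. Then $\psi$ is a uniform limit of affine functions on $[x_0/2,x_0]$, and so it is affine there. Analyticity and $\psi(0)=0$ give $\psi(x)=\kappa x$ on $[0,x_+]$ with $\kappa>0$. Thus $L(x)=\tL(\kappa x)$ on an interval, and hence for all $x\ge0$. Now $\tL(\tLam_j)=L(\Lambda_j)=\tL(\kappa\Lambda_j)$ yields $\tLam_j=\kappa\Lambda_j$ for $j=1,\ldots,k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:test}]
By Lemma~\ref{lem:NA} we may work on the event $d(\widehat A,A)\le\eps_n/2$. There the true model lies in $\mathcal C_n$, and for large $n$ so does the model defining $\widehat\Theta_n$. If the true model belongs to $\mathcal P_r$, setting (R) applies to it and any member of $\mathcal C_n$, with $\eps=2\eps_n$. Now use \eqref{eq:u} and Lemma~\ref{lem:cross}. The exponent $\sigma$ can be chosen arbitrarily close to $\sigma_r$, and the auxiliary exponents $\theta$ arbitrarily small. This proves the theorem.

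On the same event, $\Theta\in\mathcal H_0$ implies $\phi_n=0$. Conversely, $\phi_n=0$ implies that $\mathcal C_n$ contains a model with $\widetilde\Theta\in\mathcal H_0$. For a true model in $\mathcal P_r$, the distance of $\Theta$ from $\mathcal H_0$ is then at most $n^{-\beta+\theta}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:moment}(ii) and \ref{thm:lower}}

In the $2\times2$ layout, relabel the cells as $0,1,2,3$ so that $r_3=1$ and $r_0=r_1+r_2-1$. The interaction contrast is $w=(1,-1,-1,1)$. Put
\[
P(s)=\sum_{j=0}^3w_jr_j^s=r_0^s-r_1^s-r_2^s+1.
\]
Outside a null set of $r$, the numbers $\log r_0,\log r_1,\log r_2$ are linearly independent over $\mathbb Q$, since each rational relation defines a proper analytic subset. Locating the zeros of $P$ by Kronecker's theorem is a classical device; see \citet{moreno}.

\begin{lemma}\label{lem:root}
Under this independence, $P$ has zeros $s$ with $\Re s<\sigma_r$ arbitrarily close to $\sigma_r$. They can be chosen so that the map $(r_1,r_2)\mapsto P(s)$ from $\R^2$ to $\C$, with $s$ fixed and $r_0=r_1+r_2-1$, has an invertible real derivative at $r$.
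\end{lemma}

\begin{proof}
For $\sigma$ slightly below $\sigma_r$ we have $|r_1^\sigma-r_2^\sigma|<1-r_0^\sigma<r_1^\sigma+r_2^\sigma$. Put $z_0=-r_0^\sigma$. These triangle inequalities provide non-real $z_1,z_2$ with $|z_j|=r_j^\sigma$ and $z_1+z_2=1+z_0$. By Kronecker's theorem there are real $\omega_m$ with $r_j^{\sigma+\mathrm i\omega_m}\to z_j$ for $j=0,1,2$. Then, locally uniformly,
\[
P(\sigma+\mathrm i\omega_m+z)\to z_0r_0^z-z_1r_1^z-z_2r_2^z+1.
\]
The limit vanishes at $z=0$ and tends to one as $z\to+\infty$. Hurwitz's theorem gives zeros $s_m$ of $P$ with $\Re s_m\to\sigma$ and $r_j^{s_m}\to z_j$.

For $j=1,2$, the partial derivative of $P(s_m)$ with respect to $r_j$, divided by $s_m$, converges to $\zeta_j=z_0/r_0-z_j/r_j$. Here $\zeta_1$ is not real, while $r_1\zeta_1+r_2\zeta_2=z_0/r_0-1$ is real and non-zero. So $\zeta_1$ and $\zeta_2$ are linearly independent over $\R$.
\end{proof}

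The next lemma shows that the resulting perturbations correspond to frailty distributions. Let $\Sigma=\{z\ne0:|\arg z|\le2\pi/3\}$.

\begin{lemma}\label{lem:laplace}
Let $\mu>\max(M,1)$. There are a frailty with finite mean and Laplace transform $\tL$, and a constant $\eta_0\in(0,1/8]$, with the following property. Suppose that $\chi$ is holomorphic on $\C\setminus(-\infty,0]$, is real on $(0,\infty)$ and satisfies
\begin{equation}\label{eq:chi}
|\chi(z)|\le\eta_0\min(|z|^\mu,|z|^{-2})\qquad(z\in\Sigma).
\end{equation}
Then $L(x)=\tL\{x+\chi(x)\}$ is also the Laplace transform of a frailty. Both frailties satisfy $E(Z^M)\le2\Gamma(M+1)+2$ and $P(Z\ge1)\ge1/(4e)$.
\end{lemma}

\begin{proof}
Let $\tL$ belong to the density $\widetilde f(y)=(1-\vartheta)e^{-y}+\vartheta\mu(1+y)^{-1-\mu}$ on $(0,\infty)$. Choose $\vartheta\in(0,1/2]$ so small that its $M$th moment is at most $\Gamma(M+1)+1$. This is a mixture of exponential densities whose rate $W$ either equals one or is gamma distributed with shape $\mu$. Hence $\tL(z)=E\{W/(W+z)\}$, and $|\tL'(z)|\le2E(1/W)<\infty$ for $|\arg z|\le3\pi/4$.

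As $|\chi(z)|\le|z|/8$, the segment from $z\in\Sigma$ to $z+\chi(z)$ stays inside this larger sector. So $F(z)=\tL\{z+\chi(z)\}-\tL(z)$ is holomorphic near $\Sigma$, and $|F|\le C|\chi|$ on $\Sigma$. Orient $\partial\Sigma$ upwards and define
\[
g(y)=\frac1{2\pi\mathrm i}\int_{\partial\Sigma}e^{yz}F(z)\dd z\qquad(y>0).
\]
This function is real by symmetry, and
\[
|g(y)|\le C\eta_0\int_0^\infty e^{-yt/2}\min(t^\mu,t^{-2})\dd t\le C\eta_0(1+y)^{-1-\mu}.
\]
By Fubini's theorem and Cauchy's formula, for $x>0$,
\[
\int_0^\infty e^{-xy}g(y)\dd y=\frac1{2\pi\mathrm i}\int_{\partial\Sigma}\frac{F(z)}{x-z}\dd z=F(x).
\]
Letting $x\to0$ shows that $g$ integrates to zero. For small $\eta_0$ we have $|g|\le\widetilde f/2$. Then $\widetilde f+g$ is a probability density with Laplace transform $L$ and with the stated bounds.
\end{proof}

In the following constructions, all groups outside $\J$ are copies of cell $0$. We set $\psi(x)=x+\chi(x)$, so that $L=\tL\circ\psi$. The time axis can be rescaled freely.

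\begin{proof}[Proof of Theorem \ref{thm:moment}(ii)]
Take $s$ from Lemma~\ref{lem:root} with $\mu=\Re s>\max(M,1)$, and an integer $K\ge\mu+2$. For small $\eta>0$, the function $\chi(z)=\eta(z^s+z^{\bar s})(1+z)^{-K}/2$ satisfies \eqref{eq:chi}. By the implicit function theorem there are smooth functions $r_1(t),r_2(t)$ near $t=0$ with $r_j(0)=r_j$ such that, with $r_3(t)=1$ and $r_0(t)=r_1(t)+r_2(t)-1$,
\[
\sum_jw_jr_j(t)^s\{1+tr_j(t)\}^{-K}=0.
\]
Put $\Lambda_j(t)=tr_j(t)$ and $\tLam_j=\psi(\Lambda_j)$. Multiplying the last equation by $t^s$ and taking real parts gives $\sum_jw_j\chi\{\Lambda_j(t)\}=0$. So both $\Lambda$ and $\tLam$ satisfy \eqref{eq:add}. On a sufficiently short interval $[0,t_0]$, all these functions are increasing, and Assumption~\ref{ass:init} holds with $\gamma=\min(1,\mu-1)$. By construction $L(\Lambda_j)=\tL(\tLam_j)$. Since $\psi$ is not linear, $\Theta_3\ne\widetilde\Theta_3$. Rescaling $t_0$ to $\tau$ completes the proof.
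\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\tau=1$. We use the two-point bound \citep[Theorem 2.2]{tsybakov}. If two models have Kullback--Leibler divergence at most $K_0$, then under one of them any estimator has error at least $\|\widetilde\Theta-\Theta\|/2$ with probability at least $e^{-K_0}/4$. For population hazard rates $\alpha_j,\widetilde\alpha_j$ with values in $[c,C]$ and a common censoring distribution, one observation contributes
\begin{equation}\label{eq:KL}
\int_0^1P(X_{j1}\ge t)\Bigl(\alpha_j\log\frac{\alpha_j}{\widetilde\alpha_j}-\alpha_j+\widetilde\alpha_j\Bigr)(t)\dd t\le C\int_0^1(\alpha_j-\widetilde\alpha_j)^2\dd t.
\end{equation}

For (a), take $Z=1$ and $\Lambda_j(t)=r_j(t+ht^2)$ with $h\in\{0,n^{-1/2}\}$, putting $r_j=1$ outside $\J$. Both models lie in $\mathcal P_r$ for large $B$. The divergence is bounded, and the parameters differ by at least $cn^{-1/2}$.

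For (b), fix $\mu>M$ and a zero $s$ from Lemma~\ref{lem:root} with $\sigma=\Re s\in(1,\sigma_r)$. Put
\[
\delta=n^{-1/(2\mu-1)},\qquad\eta=c_1\delta^{\mu-\sigma},\qquad R=\delta^{-(\mu-\sigma)/(\sigma+2)}.
\]
Choose a fixed integer $K\ge\mu+2$ so large that $R^{-2K}\le\delta^{2\sigma-1}$. On $\Sigma$, the function $\varphi(z)=\{1-(1+z)^{-K}\}^K$ satisfies
\[
|\varphi(z)|\le C\min(1,|z|^K),\qquad|1-\varphi(z)|\le C\min(1,|z|^{-K}).
\]
Define
\[
\chi(z)=\tfrac12\eta(z^s+z^{\bar s})\,\varphi(z/\delta)\,\varphi(R/z).
\]
On $\Sigma$, its modulus is at most $C\eta\delta^{\sigma-\mu}|z|^\mu$ and at most $C\eta R^{\sigma+2}|z|^{-2}$. So \eqref{eq:chi} holds for a small constant $c_1$.

The first model is $(L,\Lambda)$ with $\Lambda_j(t)=r_jt$. The second is $(\tL,\tLam)$ with
\[
\tLam_j(t)=\psi(r_jt)\quad(j=0,1,2),\qquad\tLam_3(t)=\psi(t)-g(t),\qquad g(t)=\sum_jw_j\chi(r_jt).
\]
Both satisfy \eqref{eq:add}. Cauchy's estimate gives $|\chi'(t)|\le C\eta t^{\sigma-1}$ on $(0,1]$, so $\tLam_j'\to r_j$ uniformly. For large $n$, the $\tLam_j$ are therefore increasing, $t/2\le\tLam_+(t)=\tLam_3(t)\le2t$, and $b\{\tLam(t)\}\ge b(r)t/2$. Moreover, $|\tLam_j(t)-r_j\tLam_3(t)|\le4\eta_0t^\mu$ and $\mu>1+\gamma$. Together with Lemma~\ref{lem:laplace}, this shows that both models lie in $\mathcal P_r$ for large $n$, once $B$ exceeds a constant depending only on $r$ and $M$.

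The population hazards of the two models agree except in cell $3$. With $\Psi=-\log\tL$,
\[
\alpha_3=\Psi'(\psi)\psi',\qquad\widetilde\alpha_3=\Psi'(\psi-g)(\psi'-g').
\]
The finite mean gives $c\le\Psi'(x)\le C$ and $|\Psi''(x)|\le C/x$ on $(0,2]$. Hence both rates lie in $[c,C]$, and $|\alpha_3(t)-\widetilde\alpha_3(t)|\le C\{|g(t)|/t+|g'(t)|\}$. Since $P(s)=0$, we may replace $\chi(z)$ by $\chi(z)-\eta(z^s+z^{\bar s})/2$ in the definition of $g$. The bounds on $1-\varphi$ and Cauchy's estimate then give
\[
|g(t)|/t+|g'(t)|\le C\eta t^{\sigma-1}\bigl[\min\{1,(\delta/t)^K\}+R^{-K}\bigr]\qquad(0<t\le1).
\]
By \eqref{eq:KL}, the total divergence is at most $Cn\eta^2(\delta^{2\sigma-1}+R^{-2K})\le Cn\delta^{2\mu-1}=C$.

Finally, for fixed $t\in(0,1]$ we have $\tLam_3(t)=t+\eta\Re(t^s)+o(\eta)$, and so
\[
\widetilde\Theta_3(t)-\Theta_3(t)=\eta\{\Re(t^s)-t\}+o(\eta).
\]
The term in braces is non-zero at $t=1/2$, because $\sigma>1$. Thus $\|\widetilde\Theta-\Theta\|\ge cn^{-(\mu-\sigma)/(2\mu-1)}$. Choosing $\mu$ close to $M$ and $\sigma$ close to $\sigma_r$ makes this exponent smaller than $\beta+\theta$.
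\end{proof}

\end{document}
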